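# The Limits of the Relaxed Kaczmarz Method Determine Almost Every Sufficiently Overdetermined System

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask whether an inconsistent system of $m$ equations in $n\ge2$ unknowns is determined by the limit of one cyclic subsequence of Kaczmarz's method, regarded as a function of the relaxation parameter. Systems have rank $n$, are identified with ordered lists of hyperplanes, and are compared with systems of at most $m$ equations. Almost every system is determined up to finitely many possibilities if and only if $m\ge(2n-1)n$. Below this threshold we find the exact dimension of the ambiguity. For $m\ge(2n-1)(n+2)$ almost every system is determined uniquely. The exact limits for any $2(m-n)+1$ values of the parameter suffice.

*Subject Classifications:* AMS: 65F10, 15A29

## 1. Introduction

We consider the linear system

$$Ax=b, \tag{1.1}$$

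where $A\in\mathbb R^{m\times n}$ has rank $n$ and $m>n\ge2$. Kaczmarz's method [12] depends only on the ordered list of hyperplanes $a_i^Tx=b_i$, so we scale the rows $a_i^T$ to length one. With a relaxation parameter $\lambda\in(0,2)$ the method is

$$x^{k+1}=x^k+\lambda(b_i-a_i^Tx^k)a_i,\qquad i=k \bmod m+1. \tag{1.2}$$

The limit

$$x^*(\lambda)=\lim_{k\to\infty}x^{km} \tag{1.3}$$

exists and is independent of $x^0$; see Tanabe [14] for $\lambda=1$ and [6, Lemma 2] in general. We call $\lambda\mapsto x^*(\lambda)$ the *limit curve* of the system.

Censor, Eggermont and Gordon [6] proved that $x^*(\lambda)$ tends to the least squares solution as $\lambda\to0$. Bauschke and Edwards [3] extended this to translates of regular subspaces of a Hilbert space, and observed that the approach can be nonlinear. For convex sets there are positive results by Baillon et al. [2] and a counterexample by Cominetti et al. [9]; see also the review [7]. The fixed point equation and the iteration matrix are analyzed by Elfving and Nikazad [10] and by Hansen and Hochstenbach [11].

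All this work passes from the equations to the limit. We ask the opposite question, which to our knowledge has not been considered: *does the limit curve determine the equations?* Only the points (1.3) for one right hand side are given. The iterates and the other $m-1$ points of the limit cycle are not.

The least squares solution retains just $n$ of the $mn$ parameters of the system. We show that the way in which it is approached can retain them all. Among systems of rank $n$ with at most $m$ equations, the limit curve of almost every system is shared by only finitely many systems precisely when $m\ge(2n-1)n$. When $m\ge(2n-1)(n+2)$ it almost always determines every hyperplane, together with the order in which the hyperplanes were used.

In Sect. 2 the problem is reduced to an inverse spectral problem for the iteration matrix. The exact threshold is established in Sect. 3, and uniqueness in Sect. 4. In Sect. 5 we comment on the hypotheses.

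Our notation is as follows. $A^\dagger$ is the Moore–Penrose inverse, $\mathcal N(A)$ the nullspace, $v^*$ the conjugate transpose of $v$, and $[v]$ the complex line spanned by $v$. The manifold of real $m\times n$ matrices with unit rows is $\mathcal S$; its dimension is $m(n-1)$. The prefix $\delta$ denotes a directional derivative. A statement holds *generically* if it holds outside a closed semialgebraic set of lower dimension, and hence almost everywhere. For the dimension theory of semialgebraic sets we refer to [5].

## 2. Matrix Representation of the Limit Curve

Put $d=m-n$, $p=\lfloor d/2\rfloor$, $z=1-\lambda$ and $\nu=(2-\lambda)/\lambda$. We allow complex values of $\lambda$. The linear part of one cycle of (1.2) is

$$Q(z)=P_m(z)\cdots P_1(z),\qquad P_i(z)=I+(z-1)a_ia_i^T. \tag{2.1}$$

It satisfies

$$Q(1)=I,\qquad Q(z)Q(1/z)^T=I,\qquad \det Q(z)=z^m. \tag{2.2}$$

Thus $Q(z)$ is unitary for $|z|=1$. For $-1<z<1$ we have $\|Q(z)\|<1$, by [6, Lemma 1]. The matrix

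$$B(z)=(I-Q(z))/(1-z)$$

is a polynomial, with $B(1)=A^TA$. Changing $z$ in just one factor of (2.1) is a rank one perturbation, so $\det(\eta I-Q(z))$ has degree at most $m$ in $z$.

As in Björck and Elfving [4], write $AA^T=I+L+L^T$ with $L$ strictly lower triangular. If a cycle starts at $x$ and $y_i$ is the residual used in its $i$th step, then $b-Ax=(I+\lambda L)y$, and the cycle ends at $x+\lambda A^Ty$. Let $S=L-L^T$ and $K=\mathcal N(A^T)$. On $K$ we have $I+\lambda L=\frac\lambda2(\nu I+S)$. Hence, for $\lambda\ne0$, the point $x$ is fixed by the cycle if and only if

$$b-Ax=(\nu I+S)w\quad\text{for some } w\in K. \tag{2.3}$$

Let $E$ be the orthogonal projector onto $K$, and let $T=ES|_K$. This is a skew-symmetric operator on a space of dimension $d$. Applying $E$ and $A^\dagger$ to (2.3) gives

$$x^*(\lambda)=A^\dagger b-A^\dagger S(\nu I+T)^{-1}Eb. \tag{2.4}$$

So $x^*$ is a vector polynomial of degree at most $d$ divided by $\det((2-\lambda)I+\lambda T)$. Two limit curves of systems with at most $m$ equations therefore coincide if they agree at $2d+1$ points, or if they differ by $O(\lambda^{2d+1})$ as $\lambda\to0$.

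Call $A$ *simple* if it has rank $n$ and $T$ has $d$ distinct eigenvalues $\mathrm it_j$. Let $w_j$ be corresponding unit eigenvectors, and let $v_j=A^\dagger Sw_j$. These are the solutions of

$$Sw-\mathrm itw=Av,\qquad A^Tw=0. \tag{2.5}$$

Since $I+\lambda L$ is invertible, $v_j\ne0$. Let $\zeta_j$ be the value of $z$ at which $\nu=-\mathrm it_j$; it lies on the unit circle. By (2.3) with $b=0$, the $\zeta_j$ are the zeros of $\det(I-Q(z))$ other than $1$, and

$$\mathcal N(I-Q(\zeta_j))=[v_j].$$

These zeros are simple, because the determinant has degree at most $m$ and vanishes to order $n$ at $1$. We define the *spectral data* of $A$ by

$$\sigma(A)=(\zeta_j,[v_j])_{j=1}^d ,$$

ordered by the size of $t_j$.

**Lemma 1.** *Let $A$ be simple and $w_j^*b\ne0$ for all $j$. A matrix $\hat A$ of rank $n$ with at most $m$ unit rows has a right hand side $\hat b$ giving the limit curve of $(A,b)$ if and only if $\hat A$ has $m$ rows, is simple, and $\sigma(\hat A)=\sigma(A)$. In that case $\hat b$ is unique.*

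*Proof.* By (2.4),

$$x^*(\lambda)=A^\dagger b-\sum_{j=1}^d\frac{w_j^*b}{\nu+\mathrm it_j}\,v_j .$$

The curve has $d$ distinct poles, so $\hat A$ must have $m$ rows and be simple. The poles and the directions of the residues then give $\sigma(\hat A)=\sigma(A)$. Conversely, $\hat A^\dagger\hat b$ and the coordinates $\hat w_j^*\hat b$ can be prescribed freely, subject to conjugate symmetry, and they determine $\hat b$. □

The map $\sigma$ is real analytic and semialgebraic on the open set of simple matrices. Its values consist of $p$ conjugate pairs, together with $\zeta=-1$ and a real line if $d$ is odd. They lie in a manifold of dimension

$$p(2n-1)+(d-2p)(n-1)=\dim\mathcal S-\big(n(n-1)-p\big). \tag{2.6}$$

The derivative of a datum $(\zeta,[v])$ is determined by

$$\delta Q(\zeta)v+Q'(\zeta)v\,\delta\zeta=(I-Q(\zeta))\,\delta v. \tag{2.7}$$

In particular, the datum is stationary if and only if $\delta Q(\zeta)v=0$.

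We shall verify generic properties on examples. Call a property of $A$ *algebraic* if it can be expressed by polynomial equations, logical connectives and quantifiers over $\mathbb C$. By Chevalley's theorem it defines a constructible subset of the irreducible complex variety $\{a_i^Ta_i=1,\ 1\le i\le m\}$. Either this subset or its complement lies in a proper subvariety, and a proper subvariety meets $\mathcal S$ in lower dimension. Hence *an algebraic property that holds on a nonempty open subset of $\mathcal S$ holds generically.*

## 3. The Exact Threshold

**Theorem 1.** *Let $m>n\ge2$ and let $(A,b)\in\mathcal S\times\mathbb R^m$ be generic. Consider the systems of rank $n$, with at most $m$ unit rows, that have the limit curve of $(A,b)$.*

(i) *If $m\ge(2n-1)n$, there are finitely many of them.*

(ii) *If $m<(2n-1)n$, then near $(A,b)$ they form a manifold of positive dimension*

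$$n(n-1)-\lfloor (m-n)/2\rfloor .$$

The condition $m\ge(2n-1)n$ is equivalent to $p\ge n(n-1)$, so the task is to show that the count (2.6) is attained. This is the first part of the next lemma. The second part is needed in Sect. 4.

**Lemma 2.** *A generic $A\in\mathcal S$ is simple and has the following properties.*

(i) *The nullspace of $d\sigma$ at $A$ has dimension $\max\{0,\,n(n-1)-p\}$.*

(ii) *If $m\ge(2n-1)(n+2)$, there is a nonreal $\zeta_*$ among the $\zeta_j$ such that no nonzero variation of $A$ leaves stationary all the data with $\zeta_j\ne\zeta_*,\bar\zeta_*$.*

*Proof.* The lower bound in (i) follows from (2.6). Simplicity, the upper bound in (i), and (ii) are open properties. They are algebraic by (2.7), since $\bar\zeta=1/\zeta$ and the linear conditions involved are invariant under conjugation. It therefore suffices to construct examples.

*Step 1. Nearly parallel hyperplanes.* Let $C\in\mathbb R^{m\times(n-1)}$ have rows $c_i^T$, and take

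$$a_i^T=\Big(\sqrt{1-\rho^2\|c_i\|^2},\ \rho c_i^T\Big),\qquad v=\mathrm i\,(v_0,\ u/\rho),$$

with $v_0\in\mathbb C$ and $u\in\mathbb C^{n-1}$. Equations (2.5) extend analytically to $\rho=0$, where they read

$$S_0w-\mathrm itw=\mathrm i(v_0\mathbf 1+Cu),\qquad \mathbf 1^Tw=0,\qquad C^Tw=0. \tag{3.1}$$

Here $\mathbf 1$ is the vector of ones and $(S_0)_{ij}=\operatorname{sign}(i-j)$.

Below, $(\mathbf 1,C)$ will have rank $n$, and the $d$ eigenvalues $t$ will be distinct, with $(v_0,u)\ne0$. The data $(t,[v_0:u])$ are then analytic in $(\rho,C)$. Any upper bound on the nullity of their derivative with respect to $C$ at $\rho=0$ persists for small $\rho\neq0$. So we may work with (3.1).

Let $\omega=e^{2\pi\mathrm i/m}$ and $f_l=m^{-1/2}(\omega^{lj})_{j=0}^{m-1}$ for $1\le l\le m-1$. Summing a geometric series gives

$$S_0f_l=\mathrm i\theta_lf_l+\mathrm is_l\mathbf 1,\qquad \theta_l=-\cot\frac{\pi l}m,\qquad s_l=\frac{2\mathrm i}{\sqrt m\,(\omega^l-1)}\ne0.$$

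Write $w=\sum w_lf_l$ and $C=\mathbf 1c^T+\sum f_l\gamma_l^*$, where $c$ is real and $\gamma_{m-l}=\bar\gamma_l$. Then (3.1) becomes

$$(\theta_l-t)w_l=\gamma_l^*u,\qquad \sum_l\gamma_lw_l=0,\qquad v_0=\sum_ls_lw_l-c^Tu. \tag{3.2}$$

*Step 2. The base point.* Choose $e\equiv d\pmod 2$, with $e\in\{0,1\}$ for (i) and $e\in\{2,3\}$ for (ii). Put

$$q=(d-e)/2,\qquad J=\{q+1,\dots,m-q-1\},\qquad |J|=n-1+e.$$

The parameters $\gamma'=(\gamma_1,\dots,\gamma_q)$ will be small. The others, $\xi=(c,(\gamma_j)_{j\in J})$, form a real vector space $V$ of dimension $(n-1)(n+e)$.

Suppose that the $\gamma_j$, $j\in J$, span $\mathbb C^{n-1}$. At $\gamma'=0$ the eigenvalues of (3.2) are the $\theta_l$ with $l\notin J$, and $e$ further numbers placed symmetrically about $0$. We choose $\xi$ so that all $d$ eigenvalues are distinct. For $e\le1$ this is automatic. For $e\ge2$, take $\gamma_{q+1}=\gamma_{m-q-1}=0$ and let the remaining $\gamma_j$ span. The further eigenvalues are then $\pm\theta_{q+1}$ and, if $e=3$, zero.

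After a small perturbation we may also assume $\gamma_j\ne0$ for all $j\in J$. By (3.2), $u\neq0$ for each of the $e$ further eigenvalues. Define

$$\Theta(t)=\sum_{j\in J}\frac{\gamma_j\gamma_j^*}{\theta_j-t},\qquad g(t)=\sum_{j\in J}\frac{s_j\gamma_j^*}{\theta_j-t}-c^T.$$

For real $t$, the matrix $\Theta(t)$ is Hermitian, and

$$\Theta(-t)=-\overline{\Theta(t)},\qquad g(-t)=\overline{g(t)}. \tag{3.3}$$

For $l\le q$ the matrix $\Theta(\theta_l)$ is invertible, because $\theta_l$ is not one of the $e$ further eigenvalues.

*Step 3. Expansion of the data.* Fix $l\le q$ and consider the solution of (3.2) with $t$ near $\theta_l$, normalized by $w_l=1$. Eliminating the other $w_j$ gives

$$\gamma_l+\big(\Theta(t)+O(\|\gamma'\|^2)\big)u=0,\qquad t-\theta_l=-\gamma_l^*u,\qquad v_0=s_l+\big(g(t)+O(\|\gamma'\|)\big)u.$$

Therefore

$$\begin{aligned}u&=-\Theta(\theta_l)^{-1}\gamma_l+O(\|\gamma'\|^3),\\ t&=\theta_l+u^*\Theta(\theta_l)u+O(\|\gamma'\|^4),\\ v_0&=s_l+g(\theta_l)u+O(\|\gamma'\|^2).\end{aligned}$$

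The line $[v_0:u]$ has the coordinate $U_l=s_lu/v_0$. By the inverse function theorem, $U=(U_1,\dots,U_q)$ can replace $\gamma'$ as a parameter. The eigenvalue near $\theta_l$ is then

$$t_l=\theta_l+U_l^*\Theta(\theta_l)U_l\Big(1+2\operatorname{Re}\frac{g(\theta_l)U_l}{s_l}\Big)+O(\|U\|^4). \tag{3.4}$$

The remainder is analytic in $(\xi,U)$, so its $\xi$-derivatives are also $O(\|U\|^4)$.

If $e$ is odd, we also use the real datum at $t=0$. We write it as $(v_0^\circ,u^\circ)$, with one coordinate of $u^\circ$ fixed at one. The first two equations of (3.2) are invariant under $\gamma_j\mapsto e^{\mathrm i\phi}\gamma_j$, $w_j\mapsto e^{-\mathrm i\phi}w_j$, and do not contain $c$. Hence $u^\circ$ is independent of $c$ and of the phases of the $\gamma_j$. In particular it is even in $\gamma'$, and

$$u^\circ=u^\circ(\xi)+O(\|U\|^2),\qquad v_0^\circ=v_0^\circ(\xi)+O(\|U\|). \tag{3.5}$$

The quantities $U$, (3.4) and (3.5) describe all the data if $e\le1$, and all but one conjugate pair if $e\ge2$. Since $U$ is itself part of the data, it remains to bound the nullity of the derivative of (3.4) and (3.5) with respect to $\xi$, at fixed $U$.

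*Step 4. A limiting Jacobian.* Let $V_1\subset V$ consist of the variations with $\delta\Theta\equiv0$. These change only $c$ and the phases of the $\gamma_j$. Choose a complement $V_0$. Set $U_l=\varepsilon y_l$, and differentiate in the direction $\delta_0+\varepsilon^{-1}\delta_1$, where $\delta_0\in V_0$ and $\delta_1\in V_1$. As $\varepsilon\to0$, the functional $\varepsilon^{-2}\delta t_l$ tends to $\psi_{l,y_l}$, where

$$\psi_{l,y}(\delta_0,\delta_1)=y^*\,\delta_0\Theta(\theta_l)\,y+2\,y^*\Theta(\theta_l)y\ \operatorname{Re}\frac{\delta_1g(\theta_l)\,y}{s_l}. \tag{3.6}$$

If $e$ is odd, $(\delta u^\circ,\varepsilon\,\delta v_0^\circ)$ tends to $(\delta_0u^\circ(\xi),\delta_1v_0^\circ(\xi))$. These are $n-1$ independent functionals. Indeed, applying a real invertible matrix to all the $\gamma_j$ moves $[u^\circ]$ arbitrarily, and a variation of $c$ changes $v_0^\circ$ by $-\delta c^Tu^\circ$. Let $W$ be their common nullspace, and let $W=V$ if $e$ is even. Then

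$$\dim W=n(n-1)\quad(e\le1),\qquad \dim W=(n+2)(n-1)\quad(e\ge2).$$

*Step 5. Choice of the $y_l$.* We claim that, for any $r\ge1$ of the indices $l\le q$, the functionals $\psi_{l,y}$ with $y\in\mathbb C^{n-1}$ span on $W$ a space of dimension at least $\min\{r,\dim W\}$.

Separating the quadratic and cubic terms in (3.6), we see that their common nullspace in $V$ is given by

$$\delta_0\Theta(\theta_l)=0,\qquad \delta_1g(\theta_l)=0 \tag{3.7}$$

for these indices. By (3.3) the same equations hold at $-\theta_l$.

If $2r>|J|$, the rational functions $\delta_0\Theta$ and $\delta_1g$ must vanish identically. The first fact gives $\delta_0=0$. The second gives $\delta_1=0$, since all $s_j\ne0$.

If $2r\le|J|$, then $J$ contains at least $r$ conjugate pairs. Rescaling the pair $\gamma_j,\gamma_{m-j}$ changes $\operatorname{tr}\Theta(t)$ by a nonzero multiple of $t/(\theta_j^2-t^2)$. Cauchy matrices are nonsingular, so the first set of equations in (3.7) has rank at least $r$. Variations of $c$ show that the second has rank at least $n-1$. The two sets involve different unknowns, and $W$ has codimension at most $n-1$. This proves the claim.

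Rado's theorem [13] states that finitely many sets of vectors have linearly independent representatives if every $r$ of the sets together span a space of dimension at least $r$. We can therefore choose the $y_l$ so that the $\psi_{l,y_l}$ have rank $\min\{q,\dim W\}$ on $W$. For small $\varepsilon\ne0$, the nullity in Step 3 is then at most $\max\{0,\dim W-q\}$.

For $e\le1$ we have $q=p$, which gives (i). For $e\ge2$ we have $q=p-1$, and $q\ge(n+2)(n-1)$ is equivalent to $m\ge(2n-1)(n+2)$. This gives (ii). □

**Lemma 3.** *Let $m\ge(2n-1)n$. Let $\mathcal G\subset\mathcal S$ be an open dense semialgebraic set of simple matrices on which $d\sigma$ is injective. For generic $A$, the set $\sigma^{-1}(\sigma(A))$ is finite and contained in $\mathcal G$, and $d\sigma$ has the same range at all its points.*

*Proof.* The image $\Sigma$ of $\sigma$ is semialgebraic of dimension $\dim\mathcal S$. Let $\Sigma'$ consist of the images of the simple matrices outside $\mathcal G$, together with the points near which $\Sigma$ is not a smooth manifold of that dimension. Then $\Sigma'$ has lower dimension. So does $\sigma^{-1}(\Sigma')$, since $\sigma$ is an immersion on $\mathcal G$.

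A fiber over $\Sigma\setminus\Sigma'$ lies in $\mathcal G$. It is discrete and semialgebraic, hence finite. At each of its points the range of $d\sigma$ is the tangent space of $\Sigma$. □

*Proof of Theorem 1.* For simple $A$, the condition on $b$ in Lemma 1 excludes finitely many proper subspaces. Thus the systems in question correspond bijectively to the points of $\sigma^{-1}(\sigma(A))$, and $\hat b$ depends analytically on $\hat A$. Part (i) follows from Lemmas 2(i) and 3. Part (ii) follows from Lemma 2(i) and the constant rank theorem. □

## 4. Uniqueness

**Theorem 2.** *Let $n\ge2$ and $m\ge(2n-1)(n+2)$, and let $(A,b)\in\mathcal S\times\mathbb R^m$ be generic. Suppose a system of rank $n$ with at most $m$ equations has the same limit (1.3) as $(A,b)$ for $2(m-n)+1$ distinct values of $\lambda\in(0,2)$. Then it consists of the same hyperplanes in the same order.*

We show that the common tangent space in Lemma 3 forces the two iteration matrices to commute, and then that they are equal. Comparing tangent spaces to prove generic uniqueness is a familiar device in the theory of secant varieties; cf. Chiantini and Ciliberto [8].

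We begin with three generic properties. A matrix is *nonderogatory* if all its eigenspaces have dimension one.

**Lemma 4.** *Let $m\ge3n-1$. A generic $A\in\mathcal S$ has the following properties.*

(a) *$a_i^Ta_{i+1}\ne0$ for $i<m$, and $Q(0)$ has distinct eigenvalues.*

(b) *If $\eta(z)$ is an eigenvalue of $Q(z)$, analytic near $0$, with $\eta(0)\ne0$, then $(1-z)/(1-\eta(z))$ is not of the form $\ell(z)+O(z^m)$ with $\ell$ a polynomial of degree at most one.*

(c) *$B(z)$ is nonderogatory for every $z\in\mathbb C$.*

*Proof.* The properties are algebraic. Among matrices of rank $n$, (a) and (b) together are open. Property (c) is also open, since by (2.2) it need only be checked for $|z|\le1$. So examples suffice.

In both examples the rows are independent unit vectors $e_1,\dots,e_n$, in this order, with $e_1$ repeated $N=m-n+1$ times. Let $G=I+M+M^T$ be their $n\times n$ Gram matrix, with $M$ strictly lower triangular. Put

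$$\Lambda=\operatorname{diag}(\pi(z),1,\dots,1),\qquad \pi(z)=1+z+\dots+z^{N-1}.$$

The first $N$ factors of $Q$ multiply to $I-(1-z)\pi(z)e_1e_1^T$. As in the computation before (2.3), the matrix of $B(z)$ in the basis $e_1,\dots,e_n$ is

$$\big(I+(1-z)\Lambda M\big)^{-1}\Lambda G. \tag{4.1}$$

For (c), let $G$ be tridiagonal with off-diagonal entries $\frac12$. The eigenspace of (4.1) for an eigenvalue $\beta$ is the nullspace of the tridiagonal matrix $\Lambda G-\beta(I+(1-z)\Lambda M)$. Its superdiagonal is $\frac12(\pi(z),1,\dots,1)$. Its subdiagonal entries all equal $\eta/2$, where $\eta=1-(1-z)\beta$ is an eigenvalue of $Q(z)$. If $\pi(z)=0$, then $z\ne0$ and so $\eta\ne0$. Thus one of the two diagonals has no zero entry, and the nullity is at most one.

For (a) and (b), let all off-diagonal entries of $G$ be $\frac12$. Then

$$\det(\eta I-Q(z))=(1-z^N)\chi_0(z,\eta)+z^N\chi_1(z,\eta), \tag{4.2}$$

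where $\chi_0$ and $\chi_1$ are obtained by replacing the product of the first $N$ factors by $I-e_1e_1^T$ and by $I$, respectively. Both have degree at most $n-1$ in $z$.

An $n\times n$ matrix with entries $x$ on, $\alpha$ above and $\beta$ below the diagonal has determinant $[\alpha(x-\beta)^n-\beta(x-\alpha)^n]/(\alpha-\beta)$. Applying this to $\eta(I+M)+M^T$, in sizes $n$ and $n-1$, gives

$$\chi_0(0,\eta)=\frac{\eta\,\varphi_n(\eta)}{2^n(\eta-1)},\qquad \chi_1(0,\eta)=\frac{\eta\,\varphi_{n-1}(\eta)}{2^{n-1}},\qquad \varphi_n(\eta)=(2\eta-1)^n-\eta^{n-1}.$$

A multiple root of $\varphi_n$ would have to be $(1-n)/2$, where $(2\eta-1)^n$ and $\eta^{n-1}$ have opposite signs. Since $\varphi_n(0)\ne0$, (a) follows. The only common root of $\varphi_n$ and $\varphi_{n-1}$ is $1$, so $\chi_0(0,\cdot)$ and $\chi_1(0,\cdot)$ have no common nonzero root.

If (b) failed, then $\eta(z)=\mu(z)+O(z^m)$, where $\mu=1-(1-z)/\ell$ and $\ell(0)\neq0$. By (4.2), the polynomial $\ell^n\chi_0(z,\mu(z))$ would be $O(z^N)$. Its degree is at most $2n-1<N$, so it would vanish identically. As $m>N$, (4.2) would then give $\chi_1(0,\mu(0))=0$ as well, a contradiction. □

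The next lemma is an infinitesimal form of the factorization of paraunitary matrix polynomials; cf. Vaidyanathan [15, Sect. 14.4].

**Lemma 5.** *Suppose $a_i^Ta_{i+1}\ne0$ for $i<m$. Then $Q$ determines the $a_i$ up to sign. Moreover, every real matrix polynomial $D$ with*

$$D(1)=0,\qquad D(z)Q(1/z)^T+Q(z)D(1/z)^T=0,\qquad \operatorname{tr}(Q^{-1}D)=0 \tag{4.3}$$

*equals $\delta Q$ for some variation of $A$ in $\mathcal S$.*

*Proof.* The projector $P_{i+1}(0)$ is injective on $a_i^\perp$. Hence $Q(0)$ has nullspace spanned by $a_1$ and range $a_m^\perp$. This identifies $\pm a_1$. Removing $P_1$ and repeating proves the first assertion.

For the second we use induction on the number of factors. With no factors, (4.3) makes $D$ constant and hence zero. Otherwise write $Q=Q_1P_1$. The adjugate of $Q(0)$ is a nonzero multiple of $a_1a_m^T$, so the trace condition gives $a_m^TD(0)a_1=0$. We can therefore choose $\delta a_1\perp a_1$ with

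$$D(0)a_1+Q(0)\,\delta a_1=0.$$

This equation says that $D_1=(D-Q_1\,\delta P_1)P_1^{-1}$ has no pole at $0$, so $D_1$ is a polynomial. Differentiating (2.2) shows that $Q_1\,\delta P_1$ satisfies (4.3). Hence $D_1$ satisfies (4.3) with $Q_1$ in place of $Q$. By induction $D_1=\delta Q_1$, and so $D=\delta Q$. □

From now on $m\ge(2n-1)(n+2)$. We apply Lemma 3 to a set $\mathcal G$ on which the conclusions of Lemmas 2 and 4 hold. Let $A$ be generic in the sense of Lemma 3, and let $\sigma(\hat A)=\sigma(A)$. A hat marks the objects belonging to $\hat A$.

**Lemma 6.** *$Q(z)$ and $\hat Q(z)$ commute for all $z$.*

*Proof.* We use isospectral variations of Lax type; cf. [1, Chap. 3]. Let $z_0$ be a nonreal point of the unit circle, different from all $\zeta_j$. For a Hermitian matrix $Y$ put

$$\Gamma_Y(z)=\frac{z_0+z}{z_0-z}\,Y+\frac{\bar z_0+z}{\bar z_0-z}\,\bar Y.$$

This matrix is real for real $z$ and skew-Hermitian on the unit circle. If $Y$ commutes with $Q(z_0)$, then $D=\Gamma_YQ-Q\Gamma_Y$ has no finite poles and satisfies (4.3). By Lemma 5 and (2.7), the variation

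$$\delta\zeta_j=0,\qquad \delta v_j=\Gamma_Y(\zeta_j)v_j\qquad(1\le j\le d) \tag{4.4}$$

belongs to the range of $d\sigma$ at $A$. By Lemma 3, the same is true if $Y$ commutes with $\hat Q(z_0)$ instead.

Take $\zeta_*$ from Lemma 2(ii), with unit eigenvector $v$. The number $1$ is a simple eigenvalue of the unitary matrices $Q(\zeta_*)$ and $\hat Q(\zeta_*)$. Let $\Pi(z)$ and $\hat\Pi(z)$ be the corresponding spectral projectors for $z$ near $\zeta_*$. They are analytic, are Hermitian on the circle, and equal $vv^*$ at $\zeta_*$.

Suppose they are not identical. With $z_0=\zeta_*e^{\mathrm i\phi}$ we have

$$Y:=\hat\Pi(z_0)-\Pi(z_0)=\phi^sY_s+O(\phi^{s+1}),\qquad s\ge1,\quad Y_s\ne0.$$

The identity $Y=\hat\Pi Y+Y\Pi$ gives $Y_s=vv^*Y_s+Y_svv^*$. Hence $Y_s=yv^*+vy^*$ with $y\perp v$ and $y\ne0$.

By linearity, (4.4) for this $Y$ lies in the range of $d\sigma$. Multiply it by $\phi^{1-s}$ and let $\phi\to0$. The limit also lies in that range. It has $\delta v=-2\mathrm iy$ at $\zeta_*$, and it leaves stationary all the data other than those at $\zeta_*$ and $\bar\zeta_*$. This contradicts Lemma 2(ii). Thus $\hat\Pi=\Pi$, and $\hat Q(z)$ commutes with $\Pi(z)$.

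Next, $\chi(z,\eta)=\det(\eta I-Q(z))$ is irreducible. Otherwise it is a product of two factors that are monic and of positive degree in $\eta$. Their values at $\eta=0$ are monomials in $z$, by (2.2). Since $0$ is a simple eigenvalue of $Q(0)$, one of these monomials is constant. Evaluation at $z=1$ shows that this constant has modulus one. But up to sign it is a product of eigenvalues of $Q(0)$, and $\|Q(0)\|<1$.

Along the branch of $\chi=0$ through $(\zeta_*,1)$, the matrix $\operatorname{adj}(\eta I-Q(z))$ is a multiple of $\Pi(z)$. Its commutator with $\hat Q(z)$ vanishes on this branch, and is therefore divisible by $\chi$. Having degree less than $n$ in $\eta$, the commutator is zero. The coefficient of $\eta^{n-2}$ in the adjugate is $Q-(\operatorname{tr}Q)I$, and the lemma follows. □

*Proof of Theorem 2.* By the remark after (2.4) and Lemmas 1 and 5, it suffices to show that $\hat Q=Q$. Consider

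$$H=B\hat B^{-1}=(I-Q)(I-\hat Q)^{-1}.$$

The only finite poles of $\hat B^{-1}$ are simple ones at the $\zeta_j$, and the residues have ranges $[v_j]$. Since $B(\zeta_j)v_j=0$, the matrix $H$ is a polynomial. It commutes with $B$ by Lemma 6. By Lemma 4(c), the matrices $I,B(z),\dots,B(z)^{n-1}$ form a basis of the commutant of $B(z)$ at every $z$. Hence

$$H=\sum_{l=0}^{n-1}c_lB^l=\sum_{l=0}^{n-1}\beta_l\,(I-Q)^l,\qquad \beta_l=\frac{c_l}{(1-z)^l}, \tag{4.5}$$

with polynomials $c_l(z)$.

Let $z\to\infty$. By (2.2) and Lemma 4(a), one eigenvalue $\mu_1$ of $I-Q(z)$ has exact order $z^m$, and the others, $\mu_2,\dots,\mu_n$, have distinct finite limits. The matrix $(I-\hat Q)^{-1}$ is bounded, since $\hat Q(z)^{-1}\to\hat Q(0)^T$, which has norm less than one. The corresponding eigenvalues $h_j=\sum_l\beta_l\mu_j^l$ of $H$ therefore satisfy

$$h_1=O(z^m),\qquad h_j=O(1)\quad(j\ge2).$$

If $n=2$, this shows at once that $\beta_1$ and $\beta_0$ are bounded. If $n\ge3$, Lagrange interpolation gives

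$$\beta_{n-1}=\sum_j\frac{h_j}{\prod_{i\ne j}(\mu_j-\mu_i)}=O(z^{-m}).$$

A nonzero $\beta_l$ has order at least $z^{-l}$, so $\beta_{n-1}=0$. Interpolation at $\mu_2,\dots,\mu_n$ now shows that all $\beta_l$ are bounded. If the largest $l$ with $\beta_l\ne0$ were at least $2$, its term in $h_1$ would have order at least $z^{lm-l}$. It would dominate both the other terms and $z^m$, which is impossible.

In either case (4.5) reduces to

$$\hat B^{-1}=c_0B^{-1}+c_1(z)I, \tag{4.6}$$

where $c_0$ is constant and $\deg c_1\le1$. Also $c_0\ne0$, since $\hat B^{-1}$ has finite poles.

Near $z=0$ the matrices $Q$ and $\hat Q$ have a common analytic basis of eigenvectors. By (2.2) and Lemma 4(a), one eigenvalue of $\hat Q$ is $O(z^m)$. If $\eta(z)$ is the corresponding eigenvalue of $Q$, then (4.6) gives

$$1-z+O(z^m)=c_0\,\frac{1-z}{1-\eta(z)}+c_1(z).$$

Lemma 4(b) forces $\eta(0)=0$. Then $\eta(z)=O(z^m)$, so $c_1=(1-c_0)(1-z)$, and

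$$(I-\hat Q)^{-1}=c_0(I-Q)^{-1}+(1-c_0)I.$$

The constant $c_0$ is real, since $Q$ and $\hat Q$ have real coefficients. On the unit circle both inverses, where they exist, have Hermitian part $\frac12I$. Hence $c_0=1$ and $\hat Q=Q$. □

## 5. Discussion

In the plane the results read as follows. Three generic lines can be moved with two degrees of freedom, and four or five lines with one, without changing $x^*(\lambda)$ for any $\lambda$. Six or more generic lines are determined up to finitely many possibilities, and twelve or more are determined uniquely.

Both theorems apply to any one of the $m$ cyclic subsequences, after a cyclic renumbering of the equations. By the remark after (2.4), the sampled limits can be replaced by the Taylor polynomial of $x^*$ of degree $2(m-n)$ at $\lambda=0$. The theorem of [6] identifies the constant term of this polynomial. Under the hypotheses of Theorem 2, the whole polynomial identifies the system.

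Genericity cannot be dropped, since a consistent system has a constant limit curve. The bound on the number of equations cannot be dropped either, since running through a list of hyperplanes twice gives the same curve as running through it once.

The scaling implicit in Kaczmarz's method is also essential. Suppose (1.2) is applied with rows of arbitrary unknown lengths and small $\lambda$, as the block method of [6] permits. The computation of Sect. 2 gives

$$x^*(\lambda)=A^\dagger b-\lambda A^\dagger L\,(I+\lambda EL|_K)^{-1}Eb.$$

This rational function is described by $n(d+1)+d$ coefficients, while the system has $m(n+1)$ parameters. The difference is $n^2$ for every $m$. Without the scaling, a generic system therefore shares its limit curve with a family of dimension at least $n^2$, however many equations it has.

Our results concern exact limits, and we make no claim about the conditioning or cost of a numerical reconstruction. For $(2n-1)n\le m<(2n-1)(n+2)$ we have proved generic finiteness but have not decided uniqueness. The count (2.6) suggests that generic uniqueness holds from $m=(2n-1)n+2$ on.
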